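# Counting the stability equivalence regions of retarded systems with several delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability crossing set of a linear time-delay system (TDS) splits the delay space into regions, each with a constant number of unstable poles. This paper counts these regions. For every retarded system with fixed coefficients and $n\ge2$ independent pointwise delays, the box $(0,T)^n$ is split into $O(T^{2n-1})$ regions. Suppose also that zero is not a pole, that the crossing frequencies and phases form a set of dimension $n-1$, and that an algebraic irreducibility and non-degeneracy condition holds. Then the number of regions is $CT^{2n-1}+O(T^{2n-1-1/n+\varepsilon})$, where $C>0$ is an explicit integral. The algebraic condition is generic among systems without cross-talk between the delays. Without any of these hypotheses, the number of unstable poles off the crossing set is shown to be a linear function of the delays, up to a remainder controlled by their lowest resonance.

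## 1. Introduction

A stability chart records how the number of unstable poles of a system depends on its delays. The delays for which a pole lies on the imaginary axis form the stability crossing set, and its complement falls into the regions of Neimark's $\mathcal D$-partition.

Turkulov, Rapaić and Malti (2021) grow the region surrounding a given point by repeated use of Rouché's theorem. Their method needs one starting point per region and works inside a search box. They leave open the efficient computation of all stability regions in $n$ dimensions. Two questions arise for any method of this kind: how large is a complete chart, and what happens beyond the search box?

For delay-free systems, the regions have been counted by Gryazina and Polyak (2006). For commensurate delays, the crossing set is a finite union of arithmetic progressions, and the number of unstable poles is known explicitly (Li, Niculescu and Çela, 2015). For independent delays, the crossing set has been parametrized (Hale and Huang, 1993; Gu, Niculescu and Chen, 2005; Sipahi and Olgac, 2005; Jarlebring, 2009). In a box of side $T$ it consists of $O(T^n)$ sheets, so the general bound for arrangements of Basu (2010) gives $O(T^{n^2})$ regions. The true growth rate does not appear to have been determined.

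The spectrum is well understood for one large delay (Lichtner, Wolfrum and Yanchuk, 2011) and for delays of different orders of magnitude (Ruschel and Yanchuk, 2019). Yanchuk, Wolfrum, Pereira and Turaev (2021) characterize the systems that have no crossings at all. Here, the delays may have arbitrary relative sizes.

Three results are proved for retarded systems with $n\ge2$ pointwise delays.

- Off the crossing set, the number of unstable poles follows a linear law, with a remainder that is uniform in the delays (Theorem 3).
- A box of side $T$ is split into $O(T^{2n-1})$ regions (Theorem 5).
- Under hypotheses (H1) and (H2) below, the number of regions is asymptotic to $CT^{2n-1}$, with an explicit $C>0$ and a power saving in the remainder (Theorem 9).

The last is the main result. Under its hypotheses, a chart has on the order of $T^3$ regions for two delays and $T^5$ for three, whatever the order of the system.

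The exponent is the dimension of the set of $n\times n$ matrices of rank one. Regions correspond asymptotically to points where $n$ sheets meet, and these correspond to integer matrices close to rank one. The topological step follows the Mayer–Vietoris method used by Basu (2010). The lattice point estimate adapts Davenport (1951); see also Barroero and Widmer (2014). The main difficulty is to show that $n+1$ sheets rarely meet. It is resolved by combining point counting with functional transcendence, a strategy due to Pila and Zannier (2008).

**Notations.** The imaginary unit is $\mathrm j$, the Euclidean norm is $|\cdot|$, and the dot product is $\langle\cdot,\cdot\rangle$. For vectors, $e^{-\mathrm j\phi}$ and $z^{-1}$ are taken componentwise, and $z^u=\prod_l z_l^{u_l}$. A null set is a set of measure zero. $NU_f(\tau)$ is the number of zeros of $f(\cdot,\tau)$ in the closed right half-plane, counted with multiplicity. Constants in $O(\cdot)$ may depend on the system and on quantities declared fixed, but never on $T$ or $\tau$.

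**Paper outline.** Section 2 states the problems and hypotheses. Section 3 treats the number of unstable poles. Section 4 counts the regions and checks the hypotheses for a standard class of systems. Section 5 concludes.

## 2. Problem definition

Consider a retarded TDS with characteristic function
$$f(s,\tau)=P(s,e^{-s\tau_1},\dots,e^{-s\tau_n}),\qquad \tau\in[0,\infty)^n,\quad n\ge2,\tag{1}$$
where $P(s,z)$ is a real polynomial, monic of degree $m\ge1$ in $s$. This covers every system $\dot x(t)=A_0x(t)+\sum_lA_lx(t-\tau_l)$.

Let $\mathcal S$ be the set of $\tau$ for which $f(\cdot,\tau)$ has a zero on the imaginary axis. The *regions* of an open set $\Omega$ are the connected components of $\Omega\setminus\mathcal S$, and their number is $NR_f(\Omega)$. The function $NU_f$ is constant on each region, and a Rouché continuation cannot cross $\mathcal S$. Regions separated by a pole that only touches the axis are counted separately. Two problems are considered.

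- **(P1) Number of unstable poles.** Describe $NU_f(\tau)$ for large $\tau$.
- **(P2) Number of regions.** Describe $NR_f(T\Omega)$ as $T\to\infty$.

Throughout, $T\ge1$ and $\Omega\subset(0,1)^n$ is an open convex polytope with at most a fixed number of facets. The $O(\cdot)$ estimates are uniform in $\Omega$.

Choose $\bar\omega$ such that $|P(s,z)-s^m|<|s|^m$ whenever $|s|\ge\bar\omega$ and all $|z_l|\le1$. Put
$$F(\omega,\phi)=P(\mathrm j\omega,e^{-\mathrm j\phi}),\qquad \Gamma=\{(\omega,\phi)\in[0,\bar\omega]\times[0,2\pi]^n:F(\omega,\phi)=0\}.$$
For $k\in\mathbb R^n$, define the *sheet*
$$S_k=\{\tau\in[0,\infty)^n:\ \omega\tau=\phi+2\pi k\ \text{ for some }(\omega,\phi)\in\Gamma\}.$$
Sheets are closed, and $\mathcal S=\bigcup_{k\in\mathbb Z^n}S_k$. Finally, let
$$X=\{(s,z)\in\mathbb C\times(\mathbb C^*)^n:\ P(s,z)=P(-s,z^{-1})=0\},$$
and let the Laurent polynomial $R(z)$ be the resultant of these two equations with respect to $s$.

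The following hypotheses are used only from Section 4.2 on.

- **(H1)** $P(0,1,\dots,1)\ne0$, and $\Gamma\cap\{\omega>0\}$ contains a manifold of dimension $n-1$.
- **(H2)** $X$ is irreducible, and the Newton polytope of $R$ (the convex hull of its exponents) has dimension $n$.

The second part of (H1) holds as soon as $F$ has one zero with $\omega>0$ at which its differential has rank two. Hypothesis (H2) excludes, for example, $f=\prod_l(s+e^{-s\tau_l})$, whose chart is a grid with only $O(T^n)$ regions.

Irreducibility of $R$ in $\mathbb C[z^{\pm1}]$ implies that of $X$. Indeed, every component of $X$ has dimension at least $n-1$ and is finite over $\{R=0\}$, so it projects onto this hypersurface. Where $\nabla R\neq0$, the Sylvester matrix has corank one, and the fibre is a single point.

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. This includes every set built from $\Gamma$ and semialgebraic sets by products, Boolean operations and projections. The following standard facts are used (van den Dries, 1998; van den Dries and Miller, 1996).

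- In a definable family, there are uniform bounds on Betti numbers, on the sizes of finite sets, and on the number of monotonicity intervals of a function along a line.
- Definable maps do not raise dimension and have definable sections. On an open domain, they are analytic on a dense open subset.
- Finitely many compact definable sets can be triangulated simultaneously.
- A bounded definable set has finite Hausdorff measure in its own dimension.

## 3. Number of unstable poles

This section addresses problem (P1).

### 3.1 Lattice point estimate

For $\sigma\in\mathbb R^n$, define
$$\mu(\sigma)=\min_{k\in\mathbb Z^n\setminus\{0\}}\big(|k|+|\langle k,\sigma\rangle|\big),\qquad \mathcal B_\sigma=\{t\sigma+y:\ |t|\le1,\ |y|\le1\}.$$
Thus $\mu(\sigma)$ is small when the entries of $\sigma$ nearly satisfy a resonance of low order. Note that $1\le\mu(\sigma)\le1+|\sigma|$ and $\operatorname{vol}\mathcal B_\sigma=O(1+|\sigma|)$.

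**Lemma 1.** *Fix $r\ge1$, $a\ge1$ and a definable family of uniformly bounded functions on $(\mathbb R^n)^r$. If a member $h$ vanishes outside $(a\mathcal B_\sigma)^r$, then*
$$\sum_{K\in(\mathbb Z^n)^r}h(K)=\int h+O\!\left(\frac{(1+|\sigma|)^r}{\mu(\sigma)}\right).$$

**Proof.** The support function of $\mathcal B_\sigma$ is $|k|+|\langle k,\sigma\rangle|$, so $\mu=\mu(\sigma)$ is the first minimum of the polar body. By Mahler's transference theorem, the last successive minimum of $\mathcal B_\sigma$ is $O(1/\mu)$. Hence $\mathbb Z^n$ has a basis inside $O(1/\mu)\mathcal B_\sigma$ (Cassels, 1959, Chapters V and VIII). Use $r$ copies of this basis as coordinates, and put $\mathcal B=(a\mathcal B_\sigma)^r$.

Let $\lambda_i$ be Lebesgue measure in the first $i$ coordinates times counting measure on the integers in the others. Since $\mu\ge1$, the fundamental cell lies in $O(1)\mathcal B$. Therefore $\lambda_i(2\mathcal B)=O(\operatorname{vol}\mathcal B)$.

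On each line parallel to the $i$-th axis, $h$ has total variation $O(1)$, so its sum and its integral differ by $O(1)$. Only lines meeting $\mathcal B$ contribute. Each of them meets $2\mathcal B$ in a coordinate interval of length at least a constant times $\mu$. Consequently,
$$\int h\,d\lambda_{i-1}-\int h\,d\lambda_i=O\big(\lambda_i(2\mathcal B)/\mu\big).$$
Summing over $i=1,\dots,nr$ proves the claim. ∎

**Lemma 2.** *The mean value of $1/\mu$ over $[0,T]^n$, and over each of its faces $\tau_l=T$, is $O(T^{-1/n})$.*

**Proof.** On each of these sets, the supremum of $|\langle k,\tau\rangle|$ is at least a constant times $T|k|$. Hence $|\langle k,\tau\rangle|\le M$ holds on a fraction $O(M/(T|k|))$ of the set. Summing over $0<|k|\le M$ shows that $\mu\le M$ holds on a fraction $O(M^n/T)$. The mean is therefore at most a constant times
$$T^{-1/n}+\sum_{M=2^i\le 2T^{1/n}}M^{n-1}/T=O(T^{-1/n}).\qquad∎$$

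### 3.2 Linear law

Count the zeros of $z_l\mapsto P(\mathrm j\omega,z)$ in the unit disc, giving weight $1/2$ to zeros on the circle. Let $\nu_l(\omega)$ be the average of this count as the other entries of $z$ run over the unit circle. It vanishes for $|\omega|\ge\bar\omega$. Put
$$c_l=\frac1{2\pi}\int_{\mathbb R}\nu_l(\omega)\,d\omega,\qquad l=1,\dots,n.$$
For a frozen frequency, such averages go back to Weyl's (1938) formula for mean motion.

**Theorem 3.** *For every system (1) and every $\tau\notin\mathcal S$,*
$$NU_f(\tau)=\langle c,\tau\rangle+O\!\left(\frac{1+|\tau|}{\mu(\tau)}\right).$$

**Proof.** Apply the argument principle to the right half of the disc $|s|\le\bar\omega$. The arc contributes $O(1)$. Hence $NU_f(\tau)=-\Delta/2\pi+O(1)$, where $\Delta$ is the increment of $\arg f(\mathrm j\omega,\tau)$ over $[-\bar\omega,\bar\omega]$.

For $k\in\mathbb R^n$, let
$$h(k)=\int\frac{d}{d\omega}\arg F(\omega,\omega\tau-2\pi k)\,d\omega,$$
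taken over those $|\omega|\le\bar\omega$ for which $\omega\tau-2\pi k\in[0,2\pi)^n$ and $F\neq0$. Then $\Delta=\sum_{k\in\mathbb Z^n}h(k)$.

The principal argument of $F$ is bounded and definable on $[-\bar\omega,\bar\omega]\times[0,2\pi]^n$. The value $h(k)$ is the sum of its increments over $O(1)$ intervals of continuity. So $h$ is uniformly bounded and definable in $(k,\tau)$. It vanishes outside $a\mathcal B_\tau$ for a fixed $a$, and Lemma 1 applies with $r=1$.

For the same reason, each partial derivative of $\arg F$ is absolutely integrable on this box. By Fubini's theorem,
$$\int h=\frac1{(2\pi)^n}\int_{-\bar\omega}^{\bar\omega}\int_{[0,2\pi]^n}\Big(\partial_\omega+\sum_l\tau_l\partial_{\phi_l}\Big)\arg F\,d\phi\,d\omega.$$
The term with $\partial_\omega$ is $O(1)$. By the argument principle in $z_l$, the average of $\partial_{\phi_l}\arg F$ over $\phi$ is $-\nu_l(\omega)$. Thus $\int h=-2\pi\langle c,\tau\rangle+O(1)$. ∎

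**Remark.** By Lemma 2, the remainder is $O(T^{1-1/n})$ on average over $[0,T]^n$. If all $c_l>0$, then $NU_f(\tau)\ge\frac12\langle c,\tau\rangle$ for every $\tau\notin\mathcal S$ outside a bounded set and finitely many slabs $|\langle k,\tau\rangle|\le M$. In that case, stable points beyond a sufficiently large search box can occur only in these slabs.

## 4. Number of regions

This section addresses problem (P2).

### 4.1 Upper bound

Divide the faces $\tau_l=T$ of $[0,T]^n$ into $O(T^{n-1})$ cells with sides between $1/2$ and $1$. The cones joining these cells to the origin partition the cube, once shared boundaries are assigned to one cone each. In each closed cell, choose a point $\sigma$ that maximizes $\mu$. Lemma 2 gives
$$\sum_\sigma 1/\mu(\sigma)=O(T^{n-1-1/n}).\tag{2}$$
Moreover, there is a fixed $a$ such that
$$S_k\text{ meets the closed cone of }\sigma\ \Longrightarrow\ k\in a\mathcal B_\sigma.\tag{3}$$
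Call a tuple $K=(k_1,\dots,k_r)$ *admissible* if its entries are integer vectors and $S_{k_1},\dots,S_{k_r}$ have a common point in $[0,T]^n$.

**Lemma 4.** *(a) For fixed $r$, there are $O(T^{n+r-1})$ admissible $r$-tuples. Only $O(T^{n+r-2})$ of them have such a common point on a given hyperplane through the origin.*

*(b) A null set from a fixed definable family contains $O(T^{2n-1-1/n})$ admissible $n$-tuples.*

**Proof.** By Lemma 1, $a\mathcal B_\sigma$ contains $O(T)$ integer points. There are $O(T^{n-1})$ cones, and a hyperplane through the origin meets $O(T^{n-2})$ cells. Together with (3), this gives (a). For (b), apply Lemma 1 to the indicator of the null set intersected with $(a\mathcal B_\sigma)^n$, and sum using (2). ∎

**Theorem 5.** *For every system (1), $NR_f(T\Omega)=O(T^{2n-1})$. Moreover, uniformly for $1\le L\le T$, all but $O(T^{2n-1}/L)$ regions lie within distance $O(L/T)$ of a segment of length $O(L)$ on a ray from the origin.*

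**Proof.** Let $\Sigma=\partial(T\Omega)\cup(\mathcal S\cap T\bar\Omega)$. By Alexander duality, $NR_f(T\Omega)=\dim H^{n-1}(\Sigma;\mathbb Q)$.

Cover $\Sigma$ by $\partial(T\Omega)$ and the compact sets $S_k\cap T\bar\Omega$, $k\in\mathbb Z^n$. The Mayer–Vietoris spectral sequence of this cover converges to $H^{p+q}(\Sigma)$. Its term $E_1^{p,q}$ is the sum of the groups $H^q$ of all intersections of $p+1$ members. Each intersection has Betti numbers $O(1)$. By Lemma 4(a), those involving at most $n-1$ sheets contribute total dimension $O(T^{2n-2})$.

Let $V$ be the total number of components of the intersections of $n$ sheets with distinct indices, taken in $T\bar\Omega$. Let $V'$ be the part of $V$ coming from intersections that meet no further member of the cover. Then
$$V'-O(T^{2n-2})\le NR_f(T\Omega)\le V+O(T^{2n-2}).\tag{4}$$
The upper bound follows by summing $\dim E_1^{p,q}$ over $p+q=n-1$. For the lower bound, the classes counted by $V'$ lie in the kernel of $d_1$ on $E_1^{n-1,0}$. Higher differentials leaving the row $q=0$ vanish, and all incoming differentials start in columns $p\le n-2$.

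Lemma 4(a) gives $V=O(T^{2n-1})$, which proves the first claim.

The same upper bound, applied inside a hyperplane, involves at most $n-1$ sheets at a time. Hence a hyperplane meets $O(T^{2n-2})$ regions, and a hyperplane through the origin meets $O(T^{2n-3})$. Cut the cube by the $O(T/L)$ hyperplanes $\sum_l\tau_l\in L\mathbb Z$ and by the $O(T^2/L)$ hyperplanes $\tau_i/\sum_l\tau_l\in LT^{-2}\mathbb Z$. They meet $O(T^{2n-1}/L)$ regions in total. Every other region lies in one of the resulting cells, and these cells have the stated shape. ∎

### 4.2 Asymptotic law

From now on, (H1) and (H2) are assumed. A *piece* of $\Gamma$ is a nonempty connected relatively open subset that is an analytic manifold of dimension $n-1$. Points $(\omega,\phi)$ are mapped to $X$ by $(s,z)=(\mathrm j\omega,e^{-\mathrm j\phi})$.

**Lemma 6.** *The real zero set of $F$ has dimension $n-1$, and the following hold.*

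*(a) Every piece is Zariski dense in $X$. On it, the entries of $\phi$ are linearly independent over $\mathbb Q$ modulo constants.*

*(b) Every fibre $X_s=\{z:(s,z)\in X\}$ has dimension at most $n-2$.*

*(c) The points of a piece that lie on a straight segment contained in $\{F=0\}$ form a null subset of the piece.*

**Proof.** Since $P$ is monic, $X$ is finite over $Y=\{R=0\}$. So both are irreducible of dimension $n-1$. By the condition on the Newton polytope, $Y$ is not invariant under any subtorus of positive dimension.

A real analytic manifold in $\{F=0\}$ complexifies to a complex manifold of the same dimension in $X$. This gives the dimension statement and the density in (a). If $\langle u,\phi\rangle$ were constant on a piece for some $u\in\mathbb Z^n\setminus\{0\}$, then $z^u$ would be constant on $Y$. Then $Y$ would be a coset of a subtorus of dimension $n-1\geq1$, which is excluded.

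By (H1) and conjugation, $s$ takes two different values $\pm\mathrm j\omega$ on $X$. Irreducibility then gives (b).

A segment in $\{F=0\}$ extends to a whole line, by analyticity. The frequency is bounded on this line, hence constant. Taking Zariski closures gives $zH\subset X_s$ for a subtorus $H$ of positive dimension. For each of the countably many $H$, this condition defines a proper subvariety of $X$. By (a), that subvariety meets the piece in a null set. This proves (c). ∎

At a point $\gamma=(\omega,\phi)$ of a piece, choose an orthonormal tangent basis $t_1,\dots,t_{n-1}\in\mathbb R^{n+1}$. Define a vector $b$ and a skew-symmetric matrix $W$ by
$$\det\big[(v_0,v),(0,w),t_1,\dots,t_{n-1}\big]=\langle v_0b+Wv,w\rangle\tag{5}$$
for $v_0\in\mathbb R$ and $v,w\in\mathbb R^n$. The pair $(b,W)$ is bounded and is determined by $\gamma$ up to sign. For $n$ points $\gamma_1,\dots,\gamma_n$ with data $(\omega_i,b_i,W_i)$, put
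$$D(x)=\sum_{i=1}^n\det[W_1x,\dots,W_{i-1}x,\,b_i,\,W_{i+1}x,\dots,W_nx].$$
The *density of regions* is
$$\varrho(x)=\frac1{n!\,(2\pi)^{n^2}}\int_{\Gamma^n}\omega_1\cdots\omega_n\,|D(x)|\,d\gamma_1\cdots d\gamma_n,\tag{6}$$
where $d\gamma$ is $(n-1)$-dimensional surface measure. It is continuous and homogeneous of degree $n-1$. The formula resembles the one for the vertex density of a random hyperplane tessellation (Matheron, 1975).

The next two lemmas use the following theorem of Ax (1971). Let $y_1,\dots,y_N$ be analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,e^y)\ge N+\operatorname{rank}(dy).\tag{7}$$
If $\xi$ denotes the coordinates of the open set, it follows that
$$\operatorname{trdeg}_{\mathbb C(\xi)}\mathbb C(\xi,y,e^y)\ge N,\tag{8}$$
because adjoining a coordinate that raises the Jacobian rank also raises the transcendence degree.

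**Lemma 7.** *If the entries of $x$ are linearly independent over $\mathbb Q$, then $\varrho(x)>0$.*

**Proof.** Every $W_ix$ is orthogonal to $x$, and hence
$$D(x)=|x|^{-2}\det\big[W_ix+\langle b_i,x\rangle x\big]_{i=1}^n.$$
Suppose that $\varrho(x)=0$, and take a piece on which $\omega>0$. On this piece, the vectors $Wx+\langle b,x\rangle x$ do not span $\mathbb R^n$. So there is $(y_0,y)\ne0$, with $y\perp x$, such that $y_0\langle b,x\rangle+\langle Wx,y\rangle=0$ throughout the piece.

By (5), the plane $\Pi$ spanned by $(y_0,-y)$ and $(0,x)$ meets every tangent space nontrivially. Apply the constant rank theorem to the projection along $\Pi$. Through each point of a smaller piece there passes an analytic arc of $\Gamma$ that lies in a translate of $\Pi$.

By Lemma 6(c), some such arc is not straight. Its affine hull then contains the direction $(0,x)$. Hence the entries of $\phi$ along the arc are independent over $\mathbb Q$ modulo constants. By (7), the field $\mathbb C(\omega,\phi,e^{-\mathrm j\phi})$ has transcendence degree at least $n+1$.

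However, $(\omega,\phi)$ lies in a plane and contributes at most $2$. By Lemma 6(b), $e^{-\mathrm j\phi}$ contributes at most $n-2$ more. This is a contradiction. ∎

It remains to control points where $n+1$ sheets meet. Write $K=(k_1,\dots,k_n)\in(\mathbb R^n)^n$. Let $\mathcal Z$ be the definable set of pairs $(K,k_0)$ for which there are $\tau\in\mathbb R^n$ and $\gamma_i=(\omega_i,\phi_i)\in\Gamma$ such that
$$\omega_i\tau=\phi_i+2\pi k_i,\quad\omega_i>0\quad(0\le i\le n),\qquad\omega_0\notin\{\omega_1,\dots,\omega_n\}.\tag{9}$$

**Lemma 8.** *Every semialgebraic subset of $\mathcal Z$ projects to a null set in the space of $K$.*

**Proof.** Suppose not. Then $\mathcal Z$ contains the graph of a semialgebraic map $k_0(K)$ over an open set $U$. Choose $\tau$ and the $\gamma_i$ in (9) definably, and shrink $U$ so that it is connected and all these maps are analytic. The entries of $k_0$ are algebraic over $\mathbb C(K)$.

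By (9), $K$ is recovered from $(\tau,\gamma_1,\dots,\gamma_n)$, which lies in a set of dimension $n+n(n-1)=n^2$. After shrinking $U$ again, these variables therefore range independently over an open set and $n$ pieces. By Lemma 6(a), the $n^2$ entries of $\phi_1,\dots,\phi_n$ are independent over $\mathbb Q$ modulo constants. Put $z_i=e^{-\mathrm j\phi_i}\in(\mathbb C^*)^n$.

*Step 1: algebraic independence.* Let
$$E=\mathbb C(K,\tau,\omega_1,\dots,\omega_n,z_1,\dots,z_n).$$
This field contains $\phi_1,\dots,\phi_n$, so (8) gives $\operatorname{trdeg}_{\mathbb C(K)}E\ge n^2$. On the other hand, $\tau$ and $\omega_1,\dots,\omega_n$ contribute at most $2n$. Each $z_i$ contributes at most $n-2$ more, by Lemma 6(b).

So equality holds throughout. In particular, the entries of $\tau$ and $\omega_1,\dots,\omega_n$ are algebraically independent over $\mathbb C(K)$.

*Step 2: linear relations.* Let $\Lambda$ consist of those $u\in\mathbb Z^n$ for which
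$$\langle u,\phi_0\rangle=\sum_{i=1}^n\langle u_i,\phi_i\rangle+\text{const}\tag{10}$$
with some $u_i\in\mathbb Q^n$. This lattice is saturated. Write its rank as $n-e$. Then $H=\{z:z^u=1\text{ for all }u\in\Lambda\}$ is a subtorus of dimension $e$.

The entries of $\phi_0$ are algebraic over $E(\omega_0)$. Applying (8) with $N=n^2+e$ gives
$$\operatorname{trdeg}_EE(\omega_0,z_0)\ge e.\tag{11}$$
The left side is at most $\dim X=n-1$, so $\Lambda\ne0$. For $u\in\Lambda\setminus\{0\}$, substituting (9) into (10) yields
$$\omega_0\langle u,\tau\rangle=\Big\langle\sum_{i=1}^n\omega_iu_i,\ \tau\Big\rangle+g_u,\tag{12}$$
where $g_u$ is algebraic over $\mathbb C(K)$.

Thus $\omega_0$ lies in the algebraic closure $\bar E$. By (10), so does $z_0^u$ for each $u\in\Lambda$. The irreducible variety $z_0H$ is therefore defined over $\bar E$, and by (11) the point $z_0$ is generic on it. The fibre $X_{\mathrm j\omega_0}$ is also defined over $\bar E$ and contains $z_0$. Hence
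$$z_0H\subset X_{\mathrm j\omega_0}.\tag{13}$$
By Lemma 6(b), $e\le n-2$. So $\Lambda$ has rank at least two.

*Step 3: the form of the relations.* Take independent $u,u'\in\Lambda$ and eliminate $\omega_0$ from their equations (12). By Step 1, the result is a polynomial identity in $\tau$ over the algebraic closure of $\mathbb C(K,\omega_1,\dots,\omega_n)$. It shows that $\langle u,\tau\rangle$ divides the right side of (12).

Therefore $g_u=0$, and $\sum_i\omega_iu_i$ is parallel to $u$. The $\omega_i$ are independent, so $u_i=d_iu$ with $d_i\in\mathbb Q$, and $\omega_0=\sum_id_i\omega_i$. The last identity shows that the $d_i$ do not depend on $u$.

By (10), there is a constant $\psi\in\mathbb R^n$ with $\phi_0-\sum_id_i\phi_i-\psi\in\Lambda^\perp$. By (13), adding a vector of $\Lambda^\perp$ to $\phi_0$ preserves the equation $F(\omega_0,\phi_0)=0$. Consequently,
$$F\Big(\sum_id_i\omega_i,\ \sum_id_i\phi_i+\psi\Big)=0\tag{14}$$
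for all $\gamma_1,\dots,\gamma_n$ in their pieces.

*Step 4: conclusion.* Some $d_i$ is nonzero, because $\omega_0>0$. Suppose that two are nonzero. The zero set of $F$ has dimension $n-1$, so (14) forces the tangent spaces of the two pieces to coincide at all pairs of points. The pieces are then flat, contrary to Lemma 6(c).

So exactly one $d_i$ is nonzero. Write it as $p/q$ with positive integers $p$ and $q$. Consider the images of $X$ under the finite maps
$$(s,z)\mapsto(ps,\ e^{-\mathrm jq\psi}z^p),\qquad(s,z)\mapsto(qs,\ z^q),$$
with products and powers taken componentwise. Both images are irreducible of dimension $n-1$. By (14) and Lemma 6(a), the first lies in the second, so they are equal.

Among their points with $s$ imaginary and all $|z_l|=1$, the largest values of $|s|$ are $p\omega_{\max}$ and $q\omega_{\max}$, where $\omega_{\max}=\max_\Gamma\omega>0$. Hence $p=q$ and $\omega_0=\omega_i$. This contradicts (9). ∎

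The counting theorem of Pila and Wilkie (2006) is used in its block form (Pila, 2011, Theorem 3.6). For a definable set $\mathcal Z$ and $\varepsilon>0$, it provides a definable family of subsets of $\mathcal Z$, called blocks. Each block is an open subset of a semialgebraic manifold, and the integer points of $\mathcal Z$ of norm at most $T$ are covered by $O(T^\varepsilon)$ blocks.

**Theorem 9.** *Let system (1) satisfy (H1) and (H2), and fix $\varepsilon>0$. Then*
$$NR_f(T\Omega)=T^{2n-1}\int_\Omega\varrho(x)\,dx+O\big(T^{2n-1-1/n+\varepsilon}\big),$$
*where $\varrho$ is given by (6) and is positive almost everywhere.*

**Proof.** Positivity is Lemma 7. By (4), it suffices to establish the stated asymptotics for both $V$ and $V'$. Consider the map
$$\Psi:T\bar\Omega\times\Gamma^n\to(\mathbb R^n)^n,\qquad\Psi(\tau,\gamma_1,\dots,\gamma_n)=\Big(\frac{\omega_i\tau-\phi_i}{2\pi}\Big)_{i=1}^n.$$
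Its domain and target both have dimension $n^2$.

*Degenerate tuples.* Each of the following conditions defines a subset of the domain of smaller dimension.

1. The point $\tau$ lies on $\partial(T\Omega)$.
2. Some $\phi_i$ lies on the boundary of $[0,2\pi]^n$. Here Lemma 6(a) applies.
3. For some $i$, there is $(\omega,\phi)\in\Gamma\setminus\{\gamma_i\}$ with $(\omega_i-\omega)\tau=\phi_i-\phi$. For fixed $\gamma_i$, this confines $\tau$ to a set of dimension at most $n-1$.

Let $\mathcal N$ consist of the images of these subsets, the tuples with infinitely many preimages, and the tuples with two equal entries. It is a null set that depends definably on $T$ and $\Omega$.

Let $v(K)$ be the number of preimages of $K$ if $K\notin\mathcal N$, and let $v(K)=0$ otherwise. This function is definable and uniformly bounded. Outside $\mathcal N$, it equals the number of common points of the $n$ sheets in $T\bar\Omega$, since condition 3 is excluded. Lemma 4(b) gives
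$$V=\frac1{n!}\sum_{K\in(\mathbb Z^n)^n}v(K)+O(T^{2n-1-1/n}).$$

*Main term.* Split $v$ according to the cone that contains $\tau$. By (3), Lemma 1 applies to each part. Summing with (2) gives
$$\sum_Kv(K)=\int v+O(T^{2n-1-1/n}).$$

By the area formula, $\int v$ is the integral of the absolute Jacobian of $\Psi$. The differential of the $i$-th component is
$$2\pi\,dk_i=\omega_i\,d\tau+(\tau\,d\omega_i-d\phi_i).$$
By (5), the $n-1$ columns coming from the bracket have cross product $\pm(b_i+W_i\tau)$. Resolving $dk_i$ along this vector and its orthogonal complement gives the absolute Jacobian
$$(2\pi)^{-n^2}\,\omega_1\cdots\omega_n\,\big|\det[b_i+W_i\tau]_{i=1}^n\big|.$$

Put $\tau=Tx$. The coefficient of $T^n$ in the determinant vanishes, because all $W_ix$ are orthogonal to $x$. So the determinant is $T^{n-1}D(x)+O(T^{n-2})$, and
$$V=T^{2n-1}\int_\Omega\varrho+O(T^{2n-1-1/n}).$$

*Points on an additional sheet.* Let $K\notin\mathcal N$ be an integer tuple whose intersection meets a further member of the cover. Since condition 1 is excluded, that member is a sheet $S_{k_0}$ with $k_0\notin\{k_1,\dots,k_n\}$.

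All frequencies involved are positive, because $P(0,1,\dots,1)\neq0$. If $\omega_0=\omega_i$, then $\phi_0-\phi_i$ is a nonzero vector of $2\pi\mathbb Z^n$, and condition 2 would hold. Hence $(K,k_0)$ is an integer point of $\mathcal Z$, of norm $O(T)$.

Such points are covered by $O(T^\varepsilon)$ blocks. Each block is a countable union of semialgebraic sets, so its projection to the space of $K$ is null by Lemma 8. These projections belong to a fixed definable family. Applying Lemma 4(b) to each of them, and to $\mathcal N$, yields
$$V-V'=O(T^{2n-1-1/n+\varepsilon}).\qquad∎$$

Theorems 3 and 9 together give the distribution of the regions according to their number of unstable poles.

**Corollary 10.** *Under (H1) and (H2), for each fixed $\lambda>0$, the number of regions of $T\Omega$ with at most $\lambda T$ unstable poles is*
$$T^{2n-1}\Big(\int_{\{x\in\Omega:\ \langle c,x\rangle\le\lambda\}}\varrho(x)\,dx+o(1)\Big).$$

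**Proof.** Fix a large $M$. Outside the slabs $|\langle k,\tau\rangle|\le M$, $0<|k|\le M$, Theorem 3 gives $|NU_f-\langle c,\tau\rangle|\le C_0T/M$, with $C_0$ independent of $M$. Cut $T\Omega$ along the boundaries of these slabs and along $\langle c,\tau\rangle=(\lambda\pm C_0/M)T$.

Apply Theorem 9 to $T\Omega$ and to each resulting polytope. The main terms are additive, and a region that is cut yields at least two fragments. So the regions that are cut, and their fragments, number $o(T^{2n-1})$.

The slabs contain $o(T^{2n-1})$ regions. The layer between the last two hyperplanes contains $(O(1/M)+o(1))T^{2n-1}$. In every other polytope, Theorem 3 decides whether $NU_f\le\lambda T$. Let $T\to\infty$ and then $M\to\infty$. ∎

**Remark.** Under (H1) and (H2), Theorems 5 and 9 show that all but a fraction $O(1/L)$ of the regions fit inside thin radial tubes. A norm ball contained in such a region, for instance a Hölder ball of Turkulov et al. (2021), has radius $O(L/T)$.

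### Application to systems without cross-talk

Consider
$$f(s,\tau)=P_0(s)+\sum_{l=1}^nP_l(s)e^{-s\tau_l},$$
where $P_0$ is monic of degree $m$ and $\deg P_l<m$ for $l\ge1$.

**Proposition 11.** *For each fixed $P_0$, hypothesis (H2) holds for all $(P_1,\dots,P_n)$ outside a proper algebraic subset of the coefficient space. Hypothesis (H1) holds if $\sum_{l=0}^nP_l(0)\ne0$ and, for some $\omega>0$,*
$$2\max_{0\le l\le n}|P_l(\mathrm j\omega)|<\sum_{l=0}^n|P_l(\mathrm j\omega)|.\tag{15}$$

**Proof.** Under (15), the numbers $|P_l(\mathrm j\omega)|$ are the side lengths of a closed polygon that does not lie on a line. This gives a zero of $F$ at which the differential has rank two, and (H1) follows.

If $P_1=\dots=P_n=1$, the homogeneous parts of $R$ of highest and lowest degree are $\pm(\sum z_l)^m$ and $\pm(\sum z_l^{-1})^m$. So the Newton polytope generically has dimension $n$.

For irreducibility, put $z_0=1$ and $q_l(s)=P_l(s)P_l(-s)$. The following conditions hold generically:

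1. all $P_l$ are nonzero, and $P_1$ and $P_2$ have no common root;
2. $q_l-q_{l'}$ and $q_{l''}$ have no common root, for any distinct $l,l',l''$.

Suppose that a component of $X$ lies in a fibre $s=s_0$. Then the nonzero Laurent polynomials $\sum P_l(s_0)z_l$ and $\sum P_l(-s_0)z_l^{-1}$ share a nonunit factor. Both are then irreducible, so they differ by a unit. Comparing Newton polytopes shows that both are binomials with the same indices $l,l'$. It follows that $q_l(s_0)=q_{l'}(s_0)$ and that all other $q_{l''}(s_0)$ vanish, contrary to condition 2.

It therefore suffices to prove irreducibility over $\mathbb C(s)$. In the projective coordinates $y_l=P_lz_l$, $l\ge1$, the equations reduce to $(\sum y_l)(\sum q_l/y_l)=q_0$. With $A=\sum_{1\le l<n}y_l$ and $B=\sum_{1\le l<n}q_l/y_l$, this becomes
$$By_n^2+(AB+q_n-q_0)y_n+q_nA=0.$$
The coefficients are coprime, and the discriminant is $G^2-4q_0q_n$, where $G=AB-q_n-q_0$. It remains to show that the discriminant is not a square.

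Let $n\ge3$. If the discriminant were $Q^2$, then $G\pm Q$ would be units of $\mathbb C(s)[y^{\pm1}]$, and $G$ would have at most two terms. But $G$ contains $y_1/y_2$, $y_2/y_1$ and a constant term, which is nonzero because $q_0$ has the highest degree.

Let $n=2$. The discriminant is the monic polynomial $(q_0-q_1-q_2)^2-4q_1q_2$. Being a square is a Zariski closed condition. It fails when $P_1$ and $P_2$ are nonzero constants, and hence it fails generically. ∎

For two delays, $\Gamma$ consists, up to finitely many points, of branches $\phi=\phi_\alpha(\omega)$. Formula (6) then reads
$$\varrho(x)=\frac1{32\pi^4}\sum_{\alpha,\beta}\iint\omega_1\omega_2\,\Big|\det\big[x,\ \phi_\alpha'(\omega_1)-\phi_\beta'(\omega_2)\big]\Big|\,d\omega_1\,d\omega_2.$$

**Example 12.** Turkulov et al. (2021) chart the system
$$f(s,\tau)=s^2+2se^{-s\tau_1}+e^{-s\tau_2}.$$
Here $f(0,\tau)=1$, and (15) holds at $\omega=2$. Conditions 1 and 2 of the last proof hold. The discriminant $(s^2+1)^2(s^4+6s^2+1)$ is not a square. The resultant
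$$R=(z_2-z_2^{-1})^2+4(z_1+z_1^{-1})(z_1z_2^{-1}+z_1^{-1}z_2)$$
has a two-dimensional Newton polygon. By Theorem 9, the square $(0,T)^2$ is split into $CT^3+O(T^{5/2+\varepsilon})$ regions, with $C>0$.

To compute $c$, put $u=(\omega-\omega^{-1})/2$ for $\omega>0$. If $|u|\le1$, then $\pi\nu_l$ is the angle opposite the side $|P_l(\mathrm j\omega)|$ in the triangle with sides $\omega^2$, $2\omega$ and $1$:
$$\pi\nu_1=2\arccos|u|,\qquad\pi\nu_2=\arcsin|u|-\arcsin(u|u|).$$
If $u<-1$, then $(\nu_1,\nu_2)=(0,1)$, and if $u>1$, both vanish. Integration gives, for $\tau\notin\mathcal S$,
$$NU_f(\tau)=\frac{4\tau_1+2\tau_2}{\pi^2}+O\!\left(\frac{1+|\tau|}{\mu(\tau)}\right).$$
On the resonant line $\tau_2=2\tau_1$, one has $f=(s+e^{-s\tau_1})^2$. There, $NU_f$ grows like $2\tau_1/\pi$ instead of $8\tau_1/\pi^2$. So the remainder in Theorem 3 cannot be replaced by a uniform $o(|\tau|)$.

## 5. Conclusions and discussions

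The stability chart of a retarded system with $n\ge2$ pointwise delays has $O(T^{2n-1})$ regions in a box of side $T$. Under (H1) and (H2) this order is attained, and the leading constant depends only on the crossing frequencies and phases. Any method that lists all regions of such a system must therefore produce on the order of $T^{2n-1}$ items.

The count includes the unstable regions, and no asymptotic formula is claimed for the stable regions alone. The constants in the remainders have not been computed, and the remainder exponents are not claimed to be optimal. When (H2) fails, only the upper bound on the number of regions is proved. Determining the growth exponent in that case remains open, as does the count for neutral systems, whose crossing frequencies may be unbounded.
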